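# Random Branching Removes the Barriers in Bellman-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that enforce the Bellman equation on sampled states can need exponentially many attempts on simple satisfiability problems, even when the optimal value function is among their hypotheses. We show that the obstacle lies in the way a problem is cut into decisions. When decisions fix random parities of the variables, Bayesian learning with the Bellman equation on visited states solves **every** satisfiable 3-CNF instance in $O(n^6(1+\log|V|))$ expected episodes, for **every** hypothesis set $V$ containing the optimal value function. The reason is that any function predicting that a solution exists must, with constant probability near one random trajectory, violate the Bellman equation or reveal a solution. We also determine whether abstract goals can remove the barrier for all priors. With a fixed variable order, no family of reachability goals does. A free variable order does not either. Random weight goals and a free order together do.

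## 1 Introduction

A general problem solver should extract information from its failed attempts. In Reinforcement Learning (RL), this task falls to the Bellman equation. The solver holds hypotheses about which partial solutions can be completed, uses them to build a candidate, and discards those that prove inconsistent along the way.

Pinon, Jungers and Delvenne (2025) showed that this scheme can fail badly. They assign the variables of a satisfiability instance in a fixed order and learn by exact Bayesian elimination. On an aggregation of $K$ independent sub-problems, their algorithm needs $2^{K-1}$ attempts, and state-to-state Hindsight Experience Replay (HER) does no better. They suggest that the limitation extends broadly to methods that enforce the Bellman equation on sampled states. They leave open whether more abstract goals could avoid it.

This raises a basic question. Can the Bellman equation turn an arbitrary prior into a solution, at a cost polynomial in the information that the prior lacks?

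We prove that it can. We keep the binary value functions, the policy and the elimination rule of Pinon et al., and we change the decisions. Instead of choosing the next variable, the agent chooses the value of a random parity of the variables. With random starting states and a few exploratory steps, the number of episodes becomes polynomial in the number of variables and linear in the logarithm of the size of the hypothesis set.

With a fixed order, each state has one Bellman equation, and a wrong hypothesis can hide its only inconsistency at one of exponentially many states. With parities, a state has many equations and can be reached in many ways. We show that this redundancy leaves no place to hide.

**Related work.** When the dynamics are unknown, containing the optimal value function does not make a class efficiently learnable (Weisz et al., 2021), and value-based methods can lose exponentially to model-based ones (Sun et al., 2019). Positive results add assumptions such as small eluder dimension (Wen & Van Roy, 2013), low Bellman rank (Jiang et al., 2017) or data coverage (Chen & Jiang, 2019). In general, a small sampled Bellman error says little about a value function (Fujimoto et al., 2022). We work with known dynamics and need none of these additional assumptions. Letcher et al. (2026) show that accurate values for many goals determine the dynamics, whereas we use goals to expose inaccurate values.

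Our tools come from complexity theory. Random parities isolate a solution (Valiant & Vazirani, 1986), and so do random weights (Mulmuley et al., 1987). Ben-David et al. (1992) used isolation to find witnesses by non-adaptive queries to a *correct* oracle. Our main step is an isolation theorem for an *arbitrary* function, in which failure is witnessed by a Bellman equation. It combines the rank argument of Valiant and Vazirani with a test modeled on Blum et al. (1993). Wainwright et al. (2005) showed that locally consistent values without ties determine a global assignment, an idea that we use in Section 4. Sum-check (Lund et al., 1992) also makes a recursion checkable, but it requires algebraic counting values. Finally, Theorem 3.5 is similar in spirit to Razborov's (1989) limitation on the approximation method.

**Contributions.**

- An algorithm that enforces the Bellman equation only on visited states and solves every satisfiable instance of bounded width, from every prior, in a number of episodes polynomial in $n$ and linear in $\ln(1/\text{prior mass of the optimal value function})$ (Theorem 3.3).
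- A guarantee for any single value function, however it was trained: small Bellman error on a distribution that is easy to sample yields a solution (Theorem 3.5).
- An answer to the question on abstract goals. They suffice in combination with a free variable order (Theorem 4.2), and neither ingredient suffices alone (Theorem 4.4).

**Outline.** Section 2 fixes notation. Section 3 treats value functions and Section 4 treats universal value functions. Section 5 discusses the scope of the results. The appendices contain the proofs.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and identify $\{0,1\}^n$ with $\mathbb F_2^n$, whose unit vectors are $e_1,\dots,e_n$. An instance $p$ is a set of $m$ nonempty clauses over $x_1,\dots,x_n$. Each clause involves at most $w$ variables, each once. The *width* $w\ge3$ is a constant, and $O(\cdot)$ may depend on it. By the Cook–Levin theorem, $w=3$ covers every NP search problem, including the search for formal proofs of bounded length.

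A *prior* $\mu$ is a finitely supported distribution over hypotheses. To *enforce* an equation is to condition the current distribution on it. The optimal hypothesis is denoted $v^*$, and

$$L=\ln\frac1{\mu(v^*)}.$$

For the uniform prior on a set $V\ni v^*$, we have $L=\ln|V|$. As in Pinon et al. (2025), we count attempts and enforced equations, and we treat the Bayesian update as a primitive.

## 3 Guarantee for the Bellman Equation with Value Functions

We first define Algorithm 1. We then state its guarantee and the property of value functions behind it.

### 3.1 The Algorithm

**Definition 3.1.** A *state* is an affine subspace $A\subseteq\mathbb F_2^n$, possibly empty. A *question* is a vector $q\in\mathbb F_2^n$. Answering $b\in\{0,1\}$ leads to
$$A[q,b]=\{x\in A: q\cdot x=b\}.$$
The answer is *possible* if this set is nonempty. A state is *dead* if it is empty or if some clause is false at all its points.

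A *random parity* is a uniform $q\in\mathbb F_2^n$, and a *random variable question* is $e_i$ with $i$ uniform in $[n]$. Gaussian elimination gives a canonical representation of a state and decides whether it is dead.

**Definition 3.2.** A *value function* maps states to $\{0,1\}$ and vanishes on dead states. The *optimal* value function has $v^*(A)=1$ iff $A$ contains a solution.

The Bellman equation for a state $A$ and a question $q$ is

$$B(A,q):\qquad v(A)=\max\{v(A[q,0]),\,v(A[q,1])\}.\tag{1}$$

The function $v^*$ satisfies all these equations. At a dead state, every value function satisfies them.

For a distribution $\nu$ over value functions, let $\nu(A)=\Pr_{v\sim\nu}[v(A)=1]$. We use the policy of Pinon et al.:

$$\pi^\nu(b\mid A,q)=\frac{\nu(A[q,b])}{\nu(A[q,0])+\nu(A[q,1])}.\tag{2}$$

If the denominator is zero, the policy picks a possible answer uniformly.

There are two kinds of steps.

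- A *guided step* asks a random parity and answers with $\pi^\nu$.
- An *exploratory step* asks a random parity or a random variable question, each with probability $1/2$, and picks a possible answer uniformly.

> **Algorithm 1.** Learning value functions with random branching.
>
> **Inputs:** a prior $\mu$ and an instance $p$.
>
> For $T=1,2,4,\dots$, run the following *trial* $16(n+1)$ times.
>
> 1. Draw $k$ uniformly in $[n+1]$. Let $A_0$ be the solution set of $k$ independent uniform affine equations.
> 2. Let $\nu$ be $\mu$ conditioned on $v(A_0)=1$.
> 3. Run $T$ *episodes*. In each one:
>    - draw $J$ uniformly in $\{0,\dots,3n\}$;
>    - from $A_0$, take $J$ guided steps and then $w$ exploratory steps;
>    - if the final state is $\{x\}$ for a solution $x$, **output** $x$;
>    - otherwise, enforce on $\nu$ the equation $B(A,q)$ of each step taken.
>
> A trial is abandoned if it conditions on an event of probability zero.

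### 3.2 Guarantees

**Theorem 3.3.** *For every satisfiable instance and every prior with $\mu(v^*)>0$, Algorithm 1 outputs a solution after*
$$O\big(n^{w+3}(L+1)\big)$$
*episodes in expectation. Each episode enforces at most $3n+w$ Bellman equations, all at visited states.*

The proof examines a small set of equations around each state.

**Definition 3.4.** Let $A$ be a state.

- For questions $q,r$, the *square* $\mathrm{Sq}(A;q,r)$ consists of $B(A,u)$, $B(A[u,0],u')$ and $B(A[u,1],u')$ for the three pairs $(u,u')=(q,r),\ (r,q),\ (q+r,q)$.
- For a clause $C$, the *clause test* $\mathrm{Cl}(A;C)$ consists of the equations $B(A',e_i)$, where $x_i$ occurs in $C$ and $A'$ is obtained from $A$ by fixing any subset of the other variables of $C$.
- The *lookahead* of $(A,q)$ consists of $\mathrm{Sq}(A;q,r_0)$, the squares $\mathrm{Sq}(A;e_i,r_i)$ for $i\in[n]$, and all clause tests at $A$. Here $r_0,\dots,r_n$ are fresh independent random parities.
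- The *candidate* $x^v(A)$ has $i$th coordinate $1$ iff $v(A[e_i,1])>v(A[e_i,0])$.

A lookahead contains $O(n+m)$ equations and does not depend on $v$.

**Theorem 3.5.** *Let $p$ be any instance. From a nonempty state $A_0$, generate $A_1,\dots,A_n$ by asking fresh random parities and choosing possible answers by an arbitrary rule. At each $A_k$, $0\le k\le n$, draw the lookahead of the question asked there. Let $R_v$ be the event that, for some $k$, the candidate $x^v(A_k)$ is a solution lying in $A_k$.*

1. *Every value function with $v(A_0)=1$ satisfies*
$$\Pr[R_v\text{ holds, or }v\text{ violates a lookahead equation}]\ge\tfrac1{24}.$$
2. *Every $[0,1]$-valued function $v$ that vanishes on dead states satisfies*
$$\Pr[R_v]\ \ge\ \frac{v(A_0)}{24}-\mathbb E[\mathrm{Err}(v)],$$
*where $\mathrm{Err}(v)$ is the sum of the absolute residuals of (1) over the lookahead equations.*

Call a *round* one such trajectory from $\mathbb F_2^n$ with uniform possible answers, together with its $O(n(n+m))$ lookahead equations.

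**Corollary 3.6.** *Suppose that $p$ is satisfiable and that all hypotheses have $v(\mathbb F_2^n)=1$.*

1. *Repeatedly draw $v$ from the current distribution, generate a round, check the candidates of $v$, and enforce the equations of the round. This finds a solution in at most $24(L+1)$ rounds in expectation.*
2. *Let $V$ be a finite set of hypotheses, and generate $\lceil48\ln(|V|/\eta)\rceil$ rounds in advance. With probability at least $1-\eta$, every $v\in V$ that satisfies their equations has $\Pr[R_v]\ge1/48$ on a fresh round.*

The proofs are in Appendix A. We sketch them here.

Call a question *settled* if $v$ gives value $1$ to at most one of its answers. When the squares hold, answering an unsettled question doubles the fraction of settled ones, whichever answer is chosen. Hence, with constant probability, the trajectory reaches a state where $v$ still has value $1$ and almost all questions are settled. There $v$ has committed to a single point. That point is a solution, or else a clause test fails. This gives Theorem 3.5.

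In Algorithm 1, the random start contains exactly one solution with probability $\Omega(1/n)$. If the policy often loses that solution, then a noticeable share of the hypotheses either is already inconsistent along the way or supports a wrong answer. Theorem 3.5 applies to the latter, and the exploratory steps visit the equations that they violate.

**Discussion of the assumptions in Theorem 3.3.** The only assumption on the prior is $\mu(v^*)>0$. The other hypotheses are arbitrary and may be chosen by an adversary who knows the instance and the algorithm. They need not be monotonic or factorized. The instance needs no decomposition and no short resolution proofs. Our convention on dead states is the usual rule that a terminal failure has value zero. It is also in force in Theorem 4.4, so it is not what removes the barrier.

**Interpretation of Theorems 3.3 and 3.5.** For a product prior on $K$ aggregated sub-problems, $L$ is the sum of the $K$ individual values. The number of episodes is therefore polynomial in $K$, where fixed-order branching needs $2^{K-1}$.

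Theorem 3.5 makes "learning from failure" precise. Once a trajectory enters a state with no solution, each hypothesis that gives this state value $1$ is exposed with probability at least $1/24$. The same equations do this for all such hypotheses at once. The theorem does not refer to Bayesian learning, and it applies equally to a trained neural network.

## 4 Guarantee for the Bellman Equation with Universal Value Functions

We now return to ordinary assignments of variables and consider abstract goals, in the spirit of HER (Andrychowicz et al., 2017).

### 4.1 The Algorithm: Replay with Random Goals

States are now partial assignments $\rho$, with $[\,]$ the empty one. Any unassigned variable may be set next. A partial assignment is dead if it falsifies a clause.

A *weight goal* is a vector $g\in[2n]^n$, under which setting $x_i=b$ earns $g_ib$. Such linear rewards are standard in work on successor features (Barreto et al., 2017).

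**Definition 4.1.** A *universal value function* has values $v(\rho,g)\in\mathbb Z\cup\{-\infty\}$. It equals $-\infty$ on dead states, and it does not depend on the weights of the variables already assigned in $\rho$. The optimal one gives the largest remaining reward over the solutions extending $\rho$, or $-\infty$ if there is none. We say that $v$ *predicts a solution* if $v([\,],g)>-\infty$ for all $g$.

For an unassigned variable $x_i$, the Bellman equation is

$$v(\rho,g)=\max_{b\in\{0,1\}}\{g_ib+v(\rho[i\leftarrow b],g)\}.\tag{3}$$

Let $\mathcal D$ be the set of pairs $(\rho,i)$ such that some clause contains $x_i$ and $\rho$ assigns only other variables of that clause. It has $O(m)$ elements.

> **Algorithm 2.** Replaying fixed transitions with random goals.
>
> **Inputs:** a prior $\mu$ over universal value functions and an instance $p$.
>
> Repeat the following round.
>
> 1. Draw $v$ from the current distribution and a uniform goal $g\in[2n]^n$.
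> 2. For each $i$, choose $x_i\in\arg\max_b\{g_ib+v([i\leftarrow b],g)\}$. If $x$ is a solution, **output** $x$.
> 3. Enforce (3) with the goal $g$ for all $(\rho,i)\in\mathcal D$.

### 4.2 Guarantee

**Theorem 4.2.** *If $p$ is satisfiable and all hypotheses predict a solution, Algorithm 2 stops after at most $2(L+1)$ rounds in expectation. Each round enforces $O(m)$ equations.*

For aggregated problems, the Bayesian update can also be computed efficiently. Suppose that $v=\sum_kv_k$, where $v_k$ depends only on the variables and weights of sub-problem $k$ and is drawn independently from a set $V_k$. In an equation of $\mathcal D$ for sub-problem $k$, the other summands are finite and cancel. The posterior thus remains a product. If the hypotheses can be evaluated in polynomial time, the expected *running time* is polynomial in $|p|$ and $\sum_k|V_k|$.

### 4.3 Counterexamples

Algorithm 2 uses both goals and a free variable order. We now remove one ingredient at a time.

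- **Fixed order.** States are prefixes $s$ of an assignment. All weight goals are allowed, as are all *reachability goals*, meaning arbitrary sets $g$ of prefixes given by circuits. For the latter, $v(s,g)$ is binary. Its equation requires the value $1$ if $s\in g$, the value $0$ if $s\notin g$ is complete, and the maximum over the two children otherwise. Predicting a solution includes $v([\,],\mathrm{Sol})=1$, where $\mathrm{Sol}$ is the set of solutions. The values $v(\cdot,\mathrm{Sol})$ vanish on dead states.
- **Single goal.** States are arbitrary partial assignments. Value functions are binary and vanish on dead states, and the equations are (1) with $q=e_i$. Predicting a solution means $v([\,])=1$.

**Definition 4.3.** A *sampling learner* is a randomized algorithm that receives $p$ and an upper bound $\bar L\ge L$. At unit cost it may enforce any equation, draw a hypothesis from the current distribution, or evaluate a hypothesis that it has drawn. It is *efficient* if it finds a solution with probability at least $1/2$ in time polynomial in $|p|+\bar L$. This is required for every satisfiable $p$ of width at most $7$ and every prior whose hypotheses all predict a solution.

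By Markov's inequality, Corollary 3.6 and Theorem 4.2 give efficient sampling learners in their respective formulations.

**Theorem 4.4.** *The following hold in both the fixed-order and the single-goal formulation.*

1. *There are a constant $c>0$ and unsatisfiable instances of width at most $6$, with $n$ arbitrarily large, with the following property. Under some distribution over hypotheses that all predict a solution, every equation is violated with probability at most $2^{-cn}$.*
2. *An efficient sampling learner exists if and only if $\mathrm{NP}=\mathrm{RP}$.*

The proof is in Appendix B. Part 1 shows that Theorem 3.5 has no analogue in these formulations, however the equations are selected. Part 2 shows that free Bayesian updates and posterior samples do not by themselves make the problem easy.

## 5 Discussion

**Summary.** The table records when an efficient sampling learner exists. The positive entries are unconditional, and the negative ones assume $\mathrm{NP}\neq\mathrm{RP}$.

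| Decisions | Single goal | Abstract goals |
|---|---|---|
| Variables in a fixed order | no | no |
| Variables in any order | no | **yes** |
| Parities | **yes** | not needed |

With parities, ordinary episodes and equations at visited states are already enough.

**Limitations.** We bound episodes and equations, not the cost of Bayesian inference. This is unavoidable for general priors. The proof of Corollary 3.6 needs only one hypothesis that satisfies all equations, such as $A\mapsto\mathbf 1[x\in A]$ for a solution $x$. Take the uniform prior on these functions over all $x$, set to zero on dead states. It gives such a hypothesis mass at least $2^{-n}$, so sampling its posteriors in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$.

Our hypotheses are defined on richer inputs than prefixes, and a good prior may be harder to obtain there. We make no claim that gradient descent finds functions with small lookahead error. We have not optimized the exponent in Theorem 3.3. Stochastic and adversarial problems are not covered.

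**Conclusion.** The barrier of Pinon et al. persists under every choice of reachability goals in the standard sequential formulation. It is not a barrier for the Bellman equation itself. Every NP search problem has a formulation in which Bellman consistency on sampled states extracts a solution from any prior that contains the optimal value function, with polynomial overhead.

## Appendix A: Proofs of the Main Theorems

We prove Theorem 3.5 first, since Corollary 3.6 and Theorem 3.3 rely on it.

### A.1 Proof of Theorem 3.5

Fix a value function $v$. The *$v$-answers* to $q$ at $A$ are the bits $b$ with $v(A[q,b])=1$. The question is *settled* at $A$ if it has at most one $v$-answer, and *open* otherwise. Define

$$\tau(A)=\Pr_q[q\text{ is settled at }A],\qquad \delta(A,q)=\Pr_r[v\text{ violates }\mathrm{Sq}(A;q,r)],$$

where $q$ and $r$ are random parities in the respective probabilities.

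**Lemma A.1.** *Suppose that $v(A)=1$ and that $v$ satisfies $\mathrm{Sq}(A;q,r)$.*

- *(a) If two of $q,r,q+r$ are settled at $A$, then each of the three has exactly one $v$-answer, and these answers sum to zero.*
- *(b) If $r$ or $q+r$ is settled at $A$, then $r$ is settled at both $A[q,0]$ and $A[q,1]$.*

*Proof.* Each pair in the square splits $A$ into the same four cells $A_{bc}=A[q,b][r,c]$, some of which may be empty. Let $S=\{(b,c):v(A_{bc})=1\}$. The equations imply that $S$ is nonempty. They also imply that the $v$-answers to $q$, $r$ and $q+r$ at $A$ are the values taken on $S$ by $b$, $c$ and $b+c$, respectively.

If two of these three functions are constant on $S$, then $S$ is a single point, which gives (a). The $v$-answers to $r$ at $A[q,b]$ are the $c$ with $(b,c)\in S$. There is at most one if $c$ or $b+c$ is constant on $S$, which gives (b). ∎

**Lemma A.2.** *If $v(A)=1$ and $q$ is open at $A$, then for both answers $b$,*
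$$\tau(A[q,b])\ge2\tau(A)-2\delta(A,q).$$

*Proof.* For a random parity $r$, consider two events:

- the square $\mathrm{Sq}(A;q,r)$ holds and $r$ is settled at $A$;
- the square holds and $q+r$ is settled at $A$.

Each has probability at least $\tau(A)-\delta(A,q)$. They are disjoint by Lemma A.1(a), because $q$ is open. On either event, $r$ is settled at $A[q,b]$ by Lemma A.1(b). ∎

**Lemma A.3.** *Suppose that $v(A)=1$ and that $x=x^v(A)$ is not a solution lying in $A$. Then, for every $q$, the lookahead of $(A,q)$ is violated with probability at least $\tau(A)-1/2$.*

*Proof.* We use only the following property of $x$: if $e_i$ has exactly one $v$-answer at $A$, that answer is $x_i$. Write $\tau=\tau(A)$.

*Case 1: some $e_i$ is open at $A$.* Lemma A.2 gives $1\ge2\tau-2\delta(A,e_i)$, so $\delta(A,e_i)\ge\tau-1/2$.

*Case 2: every $e_i$ is settled and $x\notin A$.* There are $a\in\mathbb F_2^n$ and a bit $\alpha$ such that $a\cdot y=\alpha$ for all $y\in A$, while $a\cdot x\ne\alpha$. Write $a=e_{i_1}+\dots+e_{i_j}$ with distinct indices. Let $a_l$ be the sum of the first $l$ terms, with $a_0=0$.

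Suppose that $r$ is settled at $A$ and that the squares $\mathrm{Sq}(A;e_{i_l},r+a_{l-1})$, $l\in[j]$, all hold. By Lemma A.1(a) and induction on $l$, the question $r$ has a unique $v$-answer $c$, and $r+a_l$ has the unique $v$-answer $c+a_l\cdot x$. But $A[r+a,c+\alpha]=A[r,c]$, so $c+\alpha$ is a $v$-answer to $r+a$. This contradicts $a\cdot x\ne\alpha$.

Thus one of these squares fails whenever $r$ is settled. Each $r+a_{l-1}$ is uniform when $r$ is, so $\sum_i\delta(A,e_i)\ge\tau$. The lookahead uses independent parities $r_i$. It is therefore violated with probability at least
$$1-e^{-\tau}\ge\tau-\tau^2/2\ge\tau-1/2.$$

*Case 3: every $e_i$ is settled and $x\in A$.* Then $x$ falsifies some clause $C$. Suppose that $\mathrm{Cl}(A;C)$ holds. Fixing the variables of $C$ one at a time and keeping the value $1$, we reach a state of value $1$. This state is not dead, so the chosen values satisfy $C$, say through $x_i=b$. Releasing the other variables one at a time, the equations give $v(A[e_i,b])=1$. Since $e_i$ is settled, the candidate has $i$th coordinate $b$ and satisfies $C$, a contradiction. So the lookahead is violated with probability $1$. ∎

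*Proof of part 1.* Let
$$f(t)=\frac{1+t+2t^2}{4}.$$
On $[0,1]$, this function is increasing and $\frac54$-Lipschitz, with $\frac14\le f\le1$. Moreover,

$$(1-t)f(2t)-f(t)=t^2(1-2t)\ge0\qquad\text{for }0\le t\le\tfrac12.\tag{4}$$

Say that we *win* at a state if its candidate is a solution lying in it, or if its lookahead is violated. We prove the following by induction on $\dim A$. If $v(A)=1$, then under any answering rule, the probability $\Phi$ of winning at one of the first $\dim A+1$ states of a trajectory from $A$ is at least $f(\tau(A))/6$. Since $f\ge1/4$, this proves part 1.

If the candidate at $A$ is a solution in $A$, then $\Phi=1$. Otherwise, put $\tau=\tau(A)$ and $t=\min\{\tau,1/2\}$. Let $\delta_q$ be the probability that the lookahead of $(A,q)$ is violated, and let $\delta=\mathbb E_q\delta_q$. We have $\delta_q\ge\delta(A,q)$ by definition, and $\delta\ge\tau-t$ by Lemma A.3.

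If $q$ is open, both children have value $1$ and smaller dimension. (In dimension zero, no question is open.) By Lemma A.2, each child $A'$ satisfies
$$f(\tau(A'))\ge f(2t)-\tfrac52\delta_q.$$
Given an open $q$, the induction hypothesis shows that six times the winning probability is at least
$$6\delta_q+(1-\delta_q)\min_{A'}f(\tau(A'))\ \ge\ f(2t)+\tfrac52\delta_q.$$
Given a settled $q$, it is at least $6\delta_q$. Averaging over $q$, and then using $\delta\ge\tau-t$ and (4),

$$6\Phi\ \ge\ (1-\tau)f(2t)+\tfrac52\delta\ \ge\ (1-t)f(2t)+\tfrac32\delta\ \ge\ f(t)+\tfrac32\delta\ \ge\ f(\tau).$$

This completes the induction. ∎

*Proof of part 2.* For $\theta\in[0,1)$, let $v_\theta=\mathbf 1[v>\theta]$. If $e_i$ has exactly one $v_\theta$-answer at $A$, it is the $i$th coordinate of $x^v(A)$. This is the only property of candidates used above. Hence, for $\theta<v(A_0)$,

$$\Pr[R_v]+\mathbb E[\text{number of lookahead equations violated by }v_\theta]\ge\tfrac1{24}.$$

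Thresholding commutes with the maximum. The set of $\theta$ for which $v_\theta$ violates a given equation therefore has measure equal to the absolute residual of $v$ in that equation. Integrating over $\theta<v(A_0)$ gives the claim. ∎

### A.2 Proof of Corollary 3.6

We use the usual halving argument (Littlestone, 1988) in the following form.

**Lemma A.4.** *Consider a procedure that starts from a distribution giving $v^*$ mass at least $e^{-L}$ and enforces only equations satisfied by $v^*$. Let $s_t$ indicate success in iteration $t$, and let $Y_t$ be the fraction of the current mass that violates the equations of that iteration. If $\mathbb E[s_t+Y_t\mid\text{past}]\ge\gamma$ until the first success, then the expected number of iterations is at most $(L+1)/\gamma$.*

*Proof.* Since $v^*$ survives, $\prod_t(1-Y_t)\ge e^{-L}$, and so $\sum_tY_t\le L$. Let $N$ be the time of the first success, truncated at $T$. Then
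$$\gamma\,\mathbb EN\le\mathbb E\sum_{t\le N}(s_t+Y_t)\le1+L.$$
Let $T\to\infty$. ∎

A round is independent of the hypothesis drawn. Averaging Theorem 3.5 over the current distribution therefore gives $\gamma=1/24$, which proves part 1 of the corollary.

For part 2, a hypothesis with $\Pr[R_v]<1/48$ violates a round with probability greater than $1/48$. It survives all the rounds with probability at most $\eta/|V|$. A union bound concludes. ∎

### A.3 Proof of Theorem 3.3

For a state $A$ and a value function $v$, define two probabilities:

- $\lambda_v(A)$, that $v$ violates the lookahead of $(A,q)$ for a random parity $q$;
- $\beta_v(A)$, that $v$ violates the equation of one of $w$ exploratory steps taken from $A$.

**Lemma A.5.** *For every nonempty state $A$, we have $\lambda_v(A)\le(4n)^w\beta_v(A)$.*

*Proof.* Write $\beta=\beta_v(A)$. Suppose first that $v$ violates an equation $B(A',e_i)$ of a clause test. Then $A'$ is nonempty and is reached by fixing at most $w-1$ variables. An exploratory step asks a prescribed variable and gives a prescribed possible answer with probability at least $1/(4n)$. Hence $\beta\ge(4n)^{-w}$, which suffices.

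Suppose now that all clause tests hold. Call $(u,u')$ *bad* if $v$ violates $B(A,u)$, $B(A[u,0],u')$ or $B(A[u,1],u')$. If the first two exploratory questions form a bad pair, a violated equation is met with probability at least $1/2$. Each of the four combinations of question types has probability $1/4$. So if $u,u'$ are independent, and each is a random parity or a random variable question, then $\Pr[(u,u')\text{ is bad}]\le8\beta$.

Let $q$ be of either type and let $r$ be an independent random parity. Each of $(q,r)$, $(r,q)$ and $(q+r,q)$ is such an independent pair. Thus $\mathbb E_q\delta(A,q)\le24\beta$ and $\sum_i\delta(A,e_i)\le24n\beta$. Therefore
$$\lambda_v(A)\le24(n+1)\beta\le(4n)^w\beta.\qquad∎$$

Now fix a trial in which $A_0$ contains exactly one solution $x^*$, and fix the current distribution $\nu$. Every hypothesis in its support has $v(A_0)=1$, and $v^*$ is among them.

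Let $A_0,A_1,\dots$ be an unending sequence of guided steps, with questions $q_1,q_2,\dots$. An episode consists of its first $J$ steps followed by exploration. Let $D$ be the first index with $x^*\notin A_D$, and define

- $P_1=\Pr[A_{2n}=\{x^*\}]$;
- $P_2$, the expected $\nu$-mass that violates an equation of the first $2n$ guided steps;
- $P_3=\mathbb E\big[\mathbf 1[D\le2n]\,\nu(A_D)\big]$.

**Lemma A.6.** $P_1+P_2+P_3\ge1/(576n)$.

*Proof.* The questions $q_1,\dots,q_{2n}$ span $\mathbb F_2^n$ with probability at least $1-2^{-n}\ge1/2$. Condition on such a sequence. We show that one of the three conditional quantities is at least $1/(288n)$.

Let $G_0=A_0$. Let $G_k$ be the child of $G_{k-1}$ under $q_k$ that contains $x^*$, and let $W_k$ be the other child. Then $G_{2n}=\{x^*\}$. Put $c_k=\nu(W_k)$. Let $z_k$ be the mass that violates one of the equations $B(G_{j-1},q_j)$ with $j\le k$, and set
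$$\sigma_k=z_k+c_1+\dots+c_k,\qquad\sigma_0=0.$$
This sequence is nondecreasing.

Suppose that $v(G_k)=0$, and take the first $j$ with $v(G_j)=0$. Then $v(G_{j-1})=1$, so either $v$ violates $B(G_{j-1},q_j)$ or $v(W_j)=1$. It follows that $\nu(G_k)\ge1-\sigma_k$.

From $G_{j-1}$, the policy moves to $W_j$ with probability $c_j/(c_j+\nu(G_j))$. This is at least $c_j/2$. It is at most $\frac32c_j$ when $\sigma_j\le1/3$. Consequently, if $\sigma_k\le1/3$, the trajectory follows $G_0,\dots,G_k$ with probability at least $1/2$.

If $\sigma_{2n}\le1/3$, the conditional value of $P_1$ is thus at least $1/2$. Otherwise, let $k$ be the first index with $\sigma_k>1/3$. The trajectory follows $G_0,\dots,G_{k-1}$ with probability at least $1/2$. If $z_k\ge1/6$, the conditional value of $P_2$ is at least $1/12$. If not, then $\sum_{j\le k}c_j\ge1/6$. By Cauchy–Schwarz, the conditional value of $P_3$ is then at least

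$$\sum_{j\le k}\frac12\cdot\frac{c_j}2\cdot c_j\ \ge\ \frac14\cdot\frac1{36\cdot2n}=\frac1{288n}.\qquad∎$$

*Progress in one episode.* Let $s$ and $Y$ be as in Lemma A.4. Since $J\ge2n$ with probability at least $1/3$,

$$\mathbb Es\ge P_1/3,\qquad\mathbb EY\ge P_2/3.\tag{5}$$

To use $P_3$, fix a hypothesis $v$ and condition on a history up to time $D\le2n$ with $v(A_D)=1$. The subsequent guided steps form a trajectory as in Theorem 3.5. Since $A_D$ contains no solution, $R_v$ cannot occur on it. By a union bound, the conditional expectation of $\sum_{k=D}^{D+n}\lambda_v(A_k)$ is at least $1/24$. Hence

$$\sum_{k=0}^{3n}\mathbb E\lambda_v(A_k)\ge\tfrac1{24}\Pr[D\le2n,\ v(A_D)=1].$$

The episode violates an equation for $v$ with probability at least $\frac1{3n+1}\sum_{k=0}^{3n}\mathbb E\beta_v(A_k)$. Applying Lemma A.5 and averaging over $v\sim\nu$,

$$\mathbb EY\ge\frac{P_3}{24(3n+1)(4n)^w}.\tag{6}$$

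Together, (5), (6) and Lemma A.6 give $\mathbb E[s+Y]\ge\gamma$ with $\gamma=\Omega(n^{-w-2})$, uniformly in $\nu$. Conditioning on $v(A_0)=1$ does not decrease the mass of $v^*$. By Lemma A.4 and Markov's inequality, the trial succeeds with probability at least $1/2$ whenever
$$T\ge T_0:=2(L+1)/\gamma.$$

*Random starts.* This step is the argument of Valiant and Vazirani (1986). If $p$ has $S\ge1$ solutions, some $k\in[n+1]$ has $\kappa:=S2^{-k}\in(1/4,1/2]$. For this $k$, the events $x\in A_0$ have probability $2^{-k}$ and are pairwise independent. So $A_0$ contains exactly one solution with probability at least $\kappa-\kappa^2\ge3/16$.

When $T\ge T_0$, each trial therefore succeeds with probability at least $3/(32(n+1))$. All $16(n+1)$ trials fail with probability at most $e^{-3/2}<1/4$. The cost only doubles from one value of $T$ to the next. The expected number of episodes is thus $O(nT_0)=O(n^{w+3}(L+1))$. ∎

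### A.4 Proof of Theorem 4.2

Fix a hypothesis $v$. Say that $i$ is *tied* if $g_i+v([i\leftarrow1],g)$ and $v([i\leftarrow0],g)$ are finite and equal. By Definition 4.1, neither value of $v$ depends on $g_i$. Given the other weights, at most one value of $g_i$ produces a tie. As in Mulmuley et al. (1987), with probability at least $1-n/(2n)=1/2$ no variable is tied.

Suppose that there is no tie and that $v$ satisfies all equations of the round. Let $U(\rho)$ be $v(\rho,g)$ plus the reward already earned by $\rho$. The equations read
$$U(\rho)=\max_bU(\rho[i\leftarrow b])\qquad\text{for }(\rho,i)\in\mathcal D.$$

Take a clause $C$. Assigning its variables one at a time, we reach an assignment $\alpha$ of these variables with $U(\alpha)=U([\,])>-\infty$. It is not dead, so it satisfies $C$ through some variable, say with index $i$. Releasing the other variables one at a time gives
$$U([i\leftarrow\alpha_i])\ge U(\alpha)=U([\,])=\max_bU([i\leftarrow b]).$$
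This maximum is finite and there is no tie, so the algorithm chooses $x_i=\alpha_i$. Thus $x$ satisfies every clause.

Each hypothesis therefore yields a solution or violates an equation with probability at least $1/2$. Lemma A.4 applies with $\gamma=1/2$. ∎

## Appendix B: Negative Results for Goals Alone and for Order Alone

We prove Theorem 4.4. For each formulation, we construct a distribution $\nu_h$ with a parameter $h$. Its hypotheses all predict a solution, and each equation is violated with probability at most $2^{-c_1h}$, for a constant $c_1>0$ and all large $h$. The hypotheses can be sampled and evaluated in time $2^{O(h)}$ times a polynomial in the input length.

**Fixed order.** Take an instance in which every clause involves $x_n$, so that only complete assignments can be dead. Let $h\le n-1$, and draw $y\in\{0,1\}^h$ uniformly, indexed by the positions $n-h,\dots,n-1$. A prefix is *compatible* if it has length at most $n-1$ and agrees with $y$ wherever both are defined. Define $v_y$ as follows.

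- On incompatible prefixes, $v_y=v^*$.
- On a compatible prefix $s$, set $v_y(s,g)=1$ for every reachability goal.
- On a compatible prefix $s$ and a weight goal, let $v_y(s,g)$ be $2n^2$ plus the largest remaining reward over all completions that agree with $y$, whether or not they are solutions.

The children of an incompatible prefix are incompatible, so the equations hold there. A compatible prefix of length less than $n-1$ has a compatible child. Since true rewards never exceed $2n^2$, a compatible child attains the maximum, and the equations hold there too. A violation is thus possible only at a prefix of length $n-1$ ending in $y$. Each equation is violated with probability at most $2^{-h}$.

An incompatible prefix has at most $h$ unassigned variables, so $v^*$ can be computed there by enumeration.

For part 1, take the instance $\{x_n,\neg x_n\}$ with $h=n-1$.

For part 2, we convert a 3-CNF $\varphi$ into an instance of this form. Add $h$ unused variables and a last variable $x_n$, and replace each clause $C$ by $C\lor x_n$ and $C\lor\neg x_n$.

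**Single goal.** We use the width lower bound of Ben-Sasson and Wigderson (2001). There is $c_0>0$ such that, with probability tending to $1$, a random 3-CNF $F$ with $h$ variables and $6h$ clauses is unsatisfiable and has no resolution refutation of width at most $d=\lfloor c_0h\rfloor$. Both properties can be checked in time $2^{O(h)}$.

Fix such an $F$. Let $\Gamma$ be the set of clauses derivable from $F$ within width $d$. It contains $F$ and does not contain the empty clause.

The next step is the standard XOR substitution and random restriction of Alekhnovich and Razborov (see Ben-Sasson, 2009). Khaniki et al. (2026) study such restrictions as adversary strategies. Replace each variable $u_i$ of $F$ by $u_i'\oplus u_i''$ and expand, obtaining an unsatisfiable 6-CNF $F^\oplus$. Let $\xi$ choose, independently and uniformly for each $i$, one of the two copies and a value for it.

If a partial assignment $\rho$ does not contradict $\xi$, it induces a partial assignment $\rho^\xi$ of the variables $u_i$. It assigns $u_i$ exactly when $\rho$ assigns the copy left free by $\xi$, and the value is the XOR of the two copies. Set $v_\xi(\rho)=1$ iff $\rho$ does not contradict $\xi$ and $\rho^\xi$ falsifies no clause of $\Gamma$.

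This function equals $1$ at $[\,]$, vanishes on dead states, and never increases when $\rho$ is extended. A violation therefore requires a state of value $1$ whose two children have value $0$.

We claim that this cannot happen if $\rho$ touches at most $d$ pairs. If the question is a copy fixed by $\xi$, the answer given by $\xi$ keeps the value $1$. Suppose that it is the free copy of $u_i$ and that both children have value $0$. Then $\Gamma$ contains clauses $C_0\lor u_i$ and $C_1\lor\neg u_i$ with $C_0$ and $C_1$ falsified by $\rho^\xi$. Their resolvent is falsified by $\rho^\xi$, so it has width at most $d$ and belongs to $\Gamma$. This contradicts $v_\xi(\rho)=1$.

If $\rho$ touches more than $d$ pairs, it avoids contradicting $\xi$ with probability at most $(3/4)^d$. Each equation is thus violated with probability at most $(3/4)^d$, which proves part 1.

For part 2, we convert $\varphi$ into the instance with a new variable $z$ and the clauses
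$$\{\neg z\lor C:C\in\varphi\}\ \cup\ \{z\lor C:C\in F^\oplus\}.$$
Extend $v_\xi$ by giving value $0$ to every state that sets $z=1$, and by ignoring $z$ and the variables of $\varphi$ otherwise. The extension vanishes on dead states and satisfies all equations for the new variables. The violation bound is unchanged.

**Simulation.** In both constructions, the instance $p$ obtained from $\varphi$ has width at most $7$. It is satisfiable iff $\varphi$ is, and each of its solutions yields one of $\varphi$.

Suppose that an efficient sampling learner runs in time $(|p|+\bar L)^a$. Given a satisfiable $\varphi$ of size $N$, choose

$$h=\Big\lceil\frac{(4a+1)\log_2N}{c_1}\Big\rceil,\qquad\varepsilon=2^{-c_1h},\qquad\bar L=\lceil c_1h\rceil.$$

Let the prior $\mu$ be the mixture that gives weight $1-\varepsilon$ to $\nu_h$ and weight $\varepsilon$ to $v^*$. Then $\bar L\ge L$. For large $N$ we have $|p|+\bar L\le N^2$, so the learner takes at most $T=N^{2a}$ steps.

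Any $T$ equations remove $\mu$-mass at most $T\varepsilon$. Every posterior reached by the learner is therefore within total variation distance $(T+1)\varepsilon$ of $\nu_h$.

Simulate the learner by ignoring all enforcement requests and answering every draw from $\nu_h$. This takes polynomial time, because $h=O(\log N)$. The simulated and true executions can be coupled so that they differ with probability at most $T(T+1)\varepsilon$, which is at most $1/4$ for large $N$. The simulation thus finds a solution of $\varphi$ with probability at least $1/4$. Its output can be checked, so $\mathrm{NP}=\mathrm{RP}$.

Conversely, if $\mathrm{NP}=\mathrm{RP}$, a learner can ignore the prior and find a solution by self-reduction. ∎
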